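\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}

\title{Natural Type Selection for Markov Sources:\\ A Counterexample and Corrected Optimality Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural type selection (NTS) adapts a random codebook by refitting its generating distribution to the codewords that matched the source. Elshafiy and Rose stated that, for Markov sources and Markov codebooks of a prescribed order, NTS reaches the minimum coding rate from every strictly positive initial distribution. They also gave single-letter formulas for the update and for the minimum. We show that these statements are false in general. For a first-order source on four letters, an open set of initial distributions leaves NTS bounded away from the optimum, and the single-letter minimum lies below the rate-distortion function. We then give short proofs of corrected statements for stationary ergodic sources over finite alphabets, at distortion levels above the minimum. The limiting type of the matching codeword is the gradient of a convex function, and the coding rate never increases. NTS finds the best Markov codebook of the prescribed order from every positive start when the distortion is sufficiently low, provided that nearest reproduction letters are unique and their blocks have full support. Without these three conditions, NTS comes within any prescribed gap of the best Markov rate if its initial distribution is selected by one match in a mixture codebook.
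\end{abstract}

\section{Introduction}

In lossy coding, the best distribution from which to draw a random codebook is generally different from the source distribution. The natural type selection (NTS) algorithm of Zamir and Rose \cite{ZR} learns it by string matching. The encoder finds the first codeword within distortion $d$ of a source word, and the type of that codeword generates the next codebook. For memoryless sources and long words, this reproduces Blahut's algorithm \cite{Blahut}, which converges because it alternately minimizes a divergence between two convex sets \cite{CT}. Sources with memory were treated in \cite{ENZR} by grouping letters into blocks of growing length. To avoid this growth, Elshafiy and Rose \cite{ER} proposed to draw the codewords from a Markov chain of fixed order $M$. Their Theorem~1 gives a single-letter formula for one iteration. Their main result, Theorem~2, states that the iteration reaches the minimum rate from every strictly positive start.

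This work began as a search for a simpler proof of that result. \emph{We do not prove it as stated, because it is false.} It fails whether the rate is understood as the actual coding rate or as the single-letter objective of \cite{ER}. It also fails for the deterministic alternating minimization that is analyzed there in place of the algorithm. The formula for one iteration is false as well.

We replace the two theorems by statements that follow from one variance bound and the convexity of one function, without type counting or alternating minimization. For every stationary ergodic source over finite alphabets, and every distortion level above the minimum, we identify the limiting update and show that it never increases the rate. We then recover global optimality in two forms. The first keeps the algorithm and all positive starts, and requires low distortion and a nondegeneracy condition. The second keeps all these sources and distortion levels, changes the initialization, and is optimal up to a prescribed gap.

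Most of the tools are known. The coding rate of a codebook with memory and its dual formula were studied by Yang and Kieffer \cite{YK}, Dembo and Kontoyiannis \cite{DK}, and Harrison \cite{Harrison}; we rederive the case that we need. The variance bound rests on Doeblin's contraction argument, familiar in hidden Markov models since \cite{BP}. Deducing concentration from a differentiable cumulant generating function is standard \cite{Ellis}. The descent argument is that of the EM algorithm \cite{DLR,Wu}, and the observation that such an iteration cannot leave a component of a level set is due to Baum and Sell \cite{BS}. In lossy coding, the closest work is by Jalali, Montanari and Weissman \cite{JMW}. They prove descent for a similar iteration based on the Viterbi algorithm, note that the underlying minimization is concave, and observe that low distortion keeps the reproduction type near the source type. For mixture codebooks see Kontoyiannis and Zhang \cite{KZ}.

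Section~\ref{sec:background} fixes notation, and Section~\ref{sec:NTS} recalls the algorithm and the claims of \cite{ER}. The corrected theorems are stated in Section~\ref{sec:results} and proved in the appendices. Section~\ref{sec:examples} contains the counterexamples with their proofs, and Section~\ref{sec:conclusion} concludes.

\section{Background on Random Coding with Markov Codebooks}\label{sec:background}

Let $\{X_t\}$ be a stationary ergodic source over a finite alphabet $\cX$. Let $\cY$ be a finite reproduction alphabet with at least two letters, and let $\rho:\cX\times\cY\to[0,\infty)$. Throughout the paper the distortion level satisfies
\[
d>D_{\min}\triangleq\E\min_y\rho(X_1,y).
\]
For words of length $L$, put $\rho_L(\bx,\by)=\sum_t\rho(x_t,y_t)$. The words that \emph{$d$-match} $\bx$ form the ball $B(\bx)=\{\by:\rho_L(\bx,\by)\le Ld\}$, which is almost surely nonempty for large $L$. Logarithms are natural, and $\|\cdot\|$ is the maximum norm.

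Fix an order $M$. A \emph{kernel} is a family of distributions $Q(\cdot|i)$ on $\cY$, indexed by the states $i\in\cY^M$. It is \emph{positive} if all its entries are. Let $Q^L$ be the law of a codeword generated by $Q$, with the first $M$ letters drawn from a fixed positive law or from the stationary law. Let $N(\by)\in\mathbb{R}^{\cY^{M+1}}$ count the overlapping blocks of length $M+1$ in $\by$. For positive $Q$,
\begin{equation}\label{eq:loglik}
\log Q^L(\by)=\langle\log Q,N(\by)\rangle+O(1),
\end{equation}
uniformly in $L$ and $\by$, and locally uniformly in $Q$.

In an infinite codebook of independent words drawn from $Q^L$, the first $d$-match of $\bx$ has law $Q^L(\cdot\,|B(\bx))$. Its index is geometric with mean $1/Q^L(B(\bx))$. The coding rate of $Q$ and the best Markov rate of order $M$ are therefore
\begin{equation}\label{eq:rate}
R(Q)=\lim_{L\to\infty}-\frac1L\log Q^L(B(\bX)),\qquad R^*=\inf_{Q\text{ positive}}R(Q).
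\end{equation}
Kernels with zeros cannot do better than $R^*$, since mixing in the uniform kernel with weight $\eta$ costs at most $-\log(1-\eta)$ per letter.

Besides elementary convex analysis and the ergodic theorem, we use three standard results.
\begin{itemize}
\item \emph{Kingman's theorem} \cite{Kingman}. If bounded functions of the source satisfy $a_{L+L'}(X_1^{L+L'})\le a_L(X_1^L)+a_{L'}(X_{L+1}^{L+L'})$, then $a_L/L$ converges almost surely to the constant $\inf_L\E a_L/L$.
\item \emph{The Azuma--Hoeffding inequality} \cite{Hoeffding}. If each of the events $A_1,\dots,A_m$ has conditional probability at most $p_j$ given the outcomes of the earlier ones, then $\PP\big(\sum_j(\one_{A_j}-p_j)\ge m\tau\big)\le e^{-2m\tau^2}$ for $\tau\ge0$.
\item \emph{Pinsker's inequality.} The divergence satisfies $\KL(J\|J')\ge2(J(A)-J'(A))^2$ for every event $A$.
\end{itemize}

\section{Natural Type Selection}\label{sec:NTS}

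The algorithm of \cite{ER} starts from a positive kernel $Q_{0,L,K}=Q_0$. At iteration $n$ it draws a codebook from $Q_{n,L,K}$ and finds the first $d$-matches $\by(1),\dots,\by(K)$ of $K$ fresh independent source words. It then sets
\begin{equation}\label{eq:NTS}
Q_{n+1,L,K}(y|i)=\frac{\sum_kN_{iy}(\by(k))}{\sum_k\sum_{y'}N_{iy'}(\by(k))}.
\end{equation}
As in the two theorems of \cite{ER}, we let $L\to\infty$ first and then $n\to\infty$. Any convention may be used when a ball is empty or a count is zero, as these events will have vanishing probability.

We restate the claims of \cite{ER} for $M=1$, which is the case that we refute. Let the source be Markov with kernel $P$ and stationary law $\pi$. Consider the laws of $(X_0,Y_0,X_1,Y_1)$ given by
\[
J=\pi(x_0)\,\mathbb{M}(y_0|x_0)\,V_{x_0,y_0}(x_1,y_1),\qquad
J_Q=\pi(x_0)\,\mathbb{M}(y_0|x_0)\,P(x_1|x_0)\,Q(y_1|y_0).
\]
Call $J$ \emph{admissible} if each $V_{x_0,y_0}$ has first marginal $P(\cdot|x_0)$ and
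\begin{equation}\label{eq:admissible}
\E_J\rho(X_1,Y_1)\le\E_J\rho(X_0,Y_0)\le d.
\end{equation}
These are the constraints in Appendices B and C of \cite{ER}, after eliminating the distortion levels $d_{x_0,y_0}$ assigned to the pairs of states. The objective in \cite[Eq.~(17)]{ER} equals
\begin{equation}\label{eq:objective}
\KL(J\|J_Q)=-\E_J\log Q(Y_1|Y_0)-H_J(Y_1|X_0,Y_0,X_1).
\end{equation}
Let $G(Q)$ be its minimum over admissible $J$, and let $\overline R(d)=\min_QG(Q)$. A \emph{single-letter step} replaces $Q$ by the conditional law of $Y_1$ given $Y_0$ under a minimizing $J$.

\medskip\noindent\textit{Claim A} \cite[Th.~1]{ER}: As $L\to\infty$, the update (\ref{eq:NTS}) converges in probability to a single-letter step.

\medskip\noindent\textit{Claim B} \cite[Th.~2]{ER}: From every positive $Q_0$, the recursion (\ref{eq:NTS}) achieves the rate $\overline R(d)$. This is interpreted there as optimality among all Markov codebooks of order $M$.

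\medskip
The argument in \cite{ER} has two gaps. First, it assumes that the source letters following the pair of states $(x_0,y_0)$ have limiting type $P(\cdot|x_0)$. However, the matching codeword is selected using the whole source word, so its state can carry information about the next source letter. Second, the theorem of \cite{CT} concerns a divergence whose two arguments range independently over convex sets. In (\ref{eq:objective}), both arguments contain the variable $\mathbb{M}$.

\section{Corrected Analysis of NTS with Markov Codebooks}\label{sec:results}

Fix a source word $\bx$. For $\theta\in\mathbb{R}^{\cY^{M+1}}$ and $s\in\mathbb{R}$, define
\[
\Phi_L(\theta)=\frac1L\log\sum_{\by\in B(\bx)}e^{\langle\theta,N(\by)\rangle},\qquad
\Lambda_L(\theta,s)=\frac1L\log\sum_{\by\in\cY^L}e^{\langle\theta,N(\by)\rangle-s\rho_L(\bx,\by)}.
\]
Both functions are convex. Let $\gamma_{\theta,s}$ be the law on $\cY^L$ proportional to the terms of the second sum. Write $W_t$ for the window $(Y_{t-M},\dots,Y_t)$, truncated when $t\le M$.

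\medskip\noindent\textit{Lemma 1}: Let $f_t$ be a function of $W_t$ with $|f_t|\le\beta$, for $t=1,\dots,L$. Then, under $\gamma_{\theta,s}$,
\[
\operatorname{Var}\Big(\sum_tf_t\Big)\le4(M+1)e^{4M\|\theta\|}\,\beta\sum_t\E|f_t|.
\]

The constant does not depend on $s$, $L$ or $\bx$. The proof is in Appendix A. Our first theorem takes the place of Claim A.

\medskip\noindent\textbf{Theorem 1:} Let the source be stationary and ergodic, the alphabets finite, and $d>D_{\min}$. Almost surely, $\Phi_L$ converges pointwise to a nonrandom, convex, continuously differentiable function $\Phi$. For every positive kernel $Q$, we have $R(Q)=-\Phi(\log Q)$, and
\[
\mu_Q\triangleq\nabla\Phi(\log Q)
\]
is a strictly positive distribution on $\cY^{M+1}$. The first $d$-match $\bY$ in a codebook drawn from $Q$ satisfies $N(\bY)/L\to\mu_Q$ in probability. Moreover, for all fixed $n$, $K$ and positive $Q_0$,
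\[
Q_{n,L,K}\to Q_n\triangleq T^nQ_0\quad\text{in probability},\qquad\text{where }(TQ)(y|i)=\frac{\mu_Q(iy)}{\mu_Q(i)},\quad\mu_Q(i)=\sum_y\mu_Q(iy).
\]

The idea of the proof is that Lemma 1 bounds the Hessian of $\Lambda_L$, so that its limit $\Lambda$ is differentiable. A change of measure gives $\Phi(\theta)=\min_{s\ge0}[sd+\Lambda(\theta,s)]$, so $\Phi$ is differentiable too. The increments of $\Phi$ form the limiting cumulant generating function of $N(\bY)$, and concentration follows. The details are in Appendix B.

Since a convex function lies above its tangent planes, all positive kernels $Q,Q'$ satisfy
\begin{equation}\label{eq:tangent}
R(Q')\le R(Q)+\langle\mu_Q,\log Q-\log Q'\rangle.
\end{equation}
The NTS update $Q'=TQ$ minimizes the right side. This leads to the next result.

\medskip\noindent\textbf{Theorem 2:} Under the assumptions of Theorem 1, every positive $Q$ satisfies
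\begin{equation}\label{eq:descent}
R(TQ)\le R(Q)-\sum_i\mu_Q(i)\,\KL\big(TQ(\cdot|i)\,\big\|\,Q(\cdot|i)\big),
\end{equation}
and $R\le R(Q)$ on the whole segment from $Q$ to $TQ$. The rates $R(Q_n)$ are nonincreasing and converge. Every positive limit point of $\{Q_n\}$ is a fixed point of $T$ and a stationary point of $R$.

\medskip
The limiting rate can exceed $R^*$, as Section~\ref{sec:examples} shows. The next two theorems are our substitutes for Claim B.

\medskip\noindent\textbf{Theorem 3:} In addition to the assumptions of Theorem 1, suppose that each $\rho(x,\cdot)$ has a unique minimizer $\phi(x)$, and that $(\phi(X_1),\dots,\phi(X_{M+1}))$ takes every value in $\cY^{M+1}$ with positive probability. Then there is $d_0>D_{\min}$ such that, for $D_{\min}<d<d_0$, exactly one positive kernel $Q^*$ attains $R^*$, and $Q_n\to Q^*$ from every positive $Q_0$.

\medskip
The hypotheses hold, for instance, for Hamming distortion and any Markov source with positive transition probabilities. At low distortion, one iteration brings every kernel into a fixed compact set. On that set, Lemma 1 shows that the curvature of $\Phi$ is $O(d-D_{\min})$, which is too small to allow two fixed points.

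For other distortion levels, we let the source select the initial kernel. Given an integer $k>|\cY|$, let $\mathcal{Q}_k$ be the finite set of kernels whose entries are positive multiples of $1/k$. Generate a preliminary codebook in which each word has its own kernel, drawn independently and uniformly from $\mathcal{Q}_k$. Encode one source word, and let $Q_0$ be the kernel that produced the first $d$-match.

\medskip\noindent\textbf{Theorem 4:} Under the assumptions of Theorem 1 and with this initialization, with probability tending to one as $L\to\infty$,
\[
R^*\le R(Q_n)\le R^*+\log\frac{k}{k-|\cY|}\qquad\text{for all }n\ge0.
\]

Here the preliminary match performs the global search, and Theorem 2 preserves its outcome. The set $\mathcal{Q}_k$ does not depend on $L$, but it is large, and we make no claim about practical word lengths. Theorems 2--4 are proved in Appendix C.

\section{Counterexamples}\label{sec:examples}

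In this section $M=1$ and $\cY=\{0,1\}$. A kernel is described by $a=Q(1|0)$ and $b=Q(0|1)$. In every example $D_{\min}=0$, and a codeword independent of the source has mean distortion $D_{\mathrm{av}}=1/2$. Thus $d$ lies in the range $(D_{\min},D_{\mathrm{av}})$ required in \cite{ER}.

\subsection{Failure of Global Optimality}

Let $\{S_t\}$ be a stationary binary chain which, at each step, is redrawn from the Bernoulli$(w)$ law with probability $\epsilon$, and otherwise keeps its value. Let $U_0$ be an independent fair bit, and put
\[
U_t=U_{t-1}\oplus S_t,\qquad X_t=(S_t,U_t),\qquad\rho(X_t,y)=\one\{U_t\ne y\}.
\]
Then $\{X_t\}$ is a stationary first-order Markov chain on four letters. It is irreducible and aperiodic, because all its two-step transition probabilities are positive. The sequence $U$ has long constant stretches and long alternating stretches. A first-order codebook can specialize in either kind, and we show that NTS cannot pass from one specialization to the other.

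\medskip\noindent\textbf{Theorem 5:} Let $w=0.49$, $\epsilon=10^{-6}$ and $d=0.246$. Let $Q_0$ be any kernel with $a,b\in[0.97,0.99]$.
\begin{enumerate}
\item[(i)] We have $\overline R(d)=0$ and $R^*<1.5\cdot10^{-5}$.
\item[(ii)] For all $n$, the NTS iterates satisfy $R(Q_n)\ge6.4\cdot10^{-5}$ and $G(Q_n)\ge6.4\cdot10^{-5}$. The bound on $G$ also holds along every sequence of single-letter steps from $Q_0$.
\item[(iii)] The rate-distortion function of the source is positive at $d$, so no code achieves $\overline R(d)$.
\end{enumerate}

\noindent\textit{Proof.} We first establish three estimates, valid for $0<w\le1/2$ and $0<d\le1/4$.

\smallskip\noindent\emph{Step 1: if $a+b=1$, then $R(Q)$ and $G(Q)$ are at least $1/8$.}
The code letters are now independent, and $U_t$ is a fair bit. Given a typical source word, the probabilities that the code letters are correct therefore average to $1/2+o(1)$. A match needs three quarters of them to be correct, so Azuma--Hoeffding gives $R(Q)\ge2(1/4)^2$. Likewise, the event $\{Y_1=U_1\}$ has probability at least $3/4$ under an admissible $J$, and $1/2$ under $J_Q$. Pinsker's inequality gives $G(Q)\ge1/8$.

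\smallskip\noindent\emph{Step 2: if $a+b\ge1$, then $R(Q)$ and $G(Q)$ are at least $(1/2-2d)^2$.}
For such a kernel,
\[
\E\,Q(U_1|U_0)=w\,\frac{a+b}2+(1-w)\Big(1-\frac{a+b}2\Big)\le\frac12.
\]
Fix a typical source word and cut it into $\lfloor L/2\rfloor$ pairs. Given the earlier code letters, the $j$-th pair is reproduced without error with probability at most $Q(u_{2j}|u_{2j-1})$. Since the source chain is aperiodic, these bounds average to at most $1/2+o(1)$. A match needs a fraction $1-2d-o(1)$ of error-free pairs, so Azuma--Hoeffding gives $R(Q)\ge(1/2-2d)^2$. Likewise, by (\ref{eq:admissible}), the event $\{Y_0=U_0,\,Y_1=U_1\}$ has probability at least $1-2d$ under $J$. Its probability under $J_Q$ is at most $1/2$, so $G(Q)\ge2(1/2-2d)^2$.

\smallskip\noindent\emph{Step 3: an upper bound.}
Fix $\sigma\in\{0,1\}$, put $p=\PP(S_t\ne\sigma)$, and choose $\lambda\in[0,1]$ with $\lambda p<2d$. Consider the word
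\[
y_t=U_t\oplus\one\{t\le\lambda L,\ t\text{ odd},\ S_t\ne\sigma\}.
\]
Its distortion per letter tends to $\lambda p/2<d$, so it is a match. For $t\le\lambda L$, the increment $y_{t-1}\oplus y_t$ equals $\sigma$ whenever $S_{t-1}=S_t$. For $t>\lambda L+1$, it equals $S_t$. Increments other than $\sigma$ therefore have limiting frequency at most $\epsilon+(1-\lambda)p$. Suppose that, in both states, $Q$ gives probability at least $q$ to the increment $\sigma$ and at least $q'$ to the other increment. Then the probability of this single word gives
\begin{equation}\label{eq:upper}
R(Q)\le\log\frac1q+\big(\epsilon+(1-\lambda)p\big)\log\frac1{q'}.
\end{equation}
The same bound holds for $G(Q)$. To see this, take a Bernoulli$(\lambda)$ variable $A$ and a fair bit $Z$, independent of each other and of the source, and put
\[
Y_0=U_0\oplus AZ\,\one\{S_0\ne\sigma\},\qquad Y_1=U_1\oplus A(1-Z)\,\one\{S_1\ne\sigma\}.
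\]
This law is admissible, because $Y_0$ is independent of $X_1$ given $X_0$ and both distortions equal $\lambda p/2$. As before, $\PP(Y_0\oplus Y_1\ne\sigma)\le\epsilon+(1-\lambda)p$. Now drop the entropy term in (\ref{eq:objective}).

\smallskip\noindent\emph{Proof of (i).}
Apply (\ref{eq:upper}) with $\sigma=0$, $p=0.49$, $\lambda=1$ and $a=b=\epsilon$. This gives $R^*\le-\log(1-\epsilon)+\epsilon\log(1/\epsilon)<1.5\cdot10^{-5}$. Next, put $Y_0=Y_1=U_0\oplus AS_0$, where $A$ is an independent Bernoulli$(d/w)$ variable. Then $\PP(Y_0\ne U_0)=d$, and
\[
\PP(Y_1\ne U_1)=\PP(AS_0\ne S_1)\le w-d+\epsilon<d.
\]
This law $J$ is admissible, and $J=J_Q$ for the kernel $a=b=0$. Hence $\overline R(d)=0$.

\smallskip\noindent\emph{Proof of (ii).}
Apply Step 3 with $\sigma=1$, $p=0.51$ and $\lambda p=0.491$. Both $R(Q_0)$ and $G(Q_0)$ are at most
\[
-\log0.97+0.02\log100<0.123<1/8.
\]
By Theorem 2, $R<1/8$ along the whole polygonal path through $Q_0,Q_1,Q_2,\dots$. By Step 1, this path never meets the line $a+b=1$. It starts in the region $a+b>1$, so it stays there. Step 2 now gives both bounds, as $(1/2-2d)^2=6.4\cdot10^{-5}$.

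For a single-letter step from $Q$ with minimizer $J$, the function $Q'\mapsto\KL(J\|J_{Q'})$ is convex by (\ref{eq:objective}). It dominates $G$, equals $G(Q)$ at $Q$, and is minimized by the new kernel. Hence $G\le G(Q)$ on the segment between the two kernels, and the same argument applies with $G$ in place of $R$.

\smallskip\noindent\emph{Proof of (iii).}
Choose $m$ such that $\PP(U_{t+m}=u|X_t=x)\le2/3$ for all $u$ and $x$. If a fixed word matches the source, then at least three quarters of its letters are correct in some residue class modulo $m$. By Azuma--Hoeffding, this has probability at most $me^{-\lfloor L/m\rfloor/72}$. By the union bound, any codebook that contains a match with probability at least $1/2$ has rate at least $1/(72m)-o(1)$. \done

\medskip
The gap in Theorem 5 is small, but it holds for an open set of starts. For a single start, a large gap is easy to exhibit. Take $w=1/2$, $d=1/4$, $\epsilon=10^{-6}$ and the uniform kernel $Q_0$. Then $\gamma_{\log Q_0,s}$ is the law of $U$ passed through a binary symmetric channel. The pair $(U_0,U_1)$ is uniform, so $\mu_{Q_0}$ is uniform by (\ref{eq:mu}) below, and $TQ_0=Q_0$. The rate thus remains at least $1/8$ by Step 1, while Step 3 with $\sigma=0$ and $\lambda\uparrow1$ puts both $R^*$ and $\overline R(d)$ below $1.5\cdot10^{-5}$.

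Both sources satisfy the hypotheses of Theorem 3. The restriction to low distortion in that theorem therefore cannot be dropped.

\subsection{Failure of the Single-Letter Update}

\noindent\textbf{Theorem 6:} Let the source consist of independent fair bits, with Hamming distortion and $d=0.3$. Let $Q$ have $a=1/2$ and $0<b\le2^{-200}$. Then Claim A predicts $(TQ)(1|0)=1/2$, whereas $(TQ)(1|0)<0.47$.

\medskip\noindent\textit{Proof.} In a single-letter step, each $V_{x_0,0}$ minimizes the divergence from the uniform law on $\{0,1\}^2$, subject to a uniform first marginal and a bound on the Hamming distortion. The minimizer is unique, so it is invariant under complementing both letters. Its second marginal is therefore uniform. The prediction is thus $1/2$, whatever the weights $\mathbb{M}$ and the levels $d_{x_0,y_0}$.

Now replace each block of three source letters by three copies of its majority. The resulting word has limiting distortion $1/4<d$, and contains the transition $1\to0$ with limiting frequency $1/12$. All other transitions have probability at least $1/2$ under $Q$, so $R(Q)\le\log2+\frac1{12}\log\frac1b$. Inequality (\ref{eq:tangent}) with $Q'$ uniform gives
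\[
0\le R(Q')\le R(Q)-\mu_Q(10)\log\frac1b+\log2.
\]
Hence $\mu_Q(10)\le\frac1{12}+\frac1{100}$. In a binary word, the counts of $01$ and $10$ differ by at most one, so $\mu_Q(01)=\mu_Q(10)$. The distortion constraint forces $\mu_Q(0)\ge1/2-d=1/5$. Therefore $(TQ)(1|0)\le\frac5{12}+\frac1{20}<0.47$. \done

\section{Conclusion}\label{sec:conclusion}

With Markov codebooks, NTS is an EM iteration for the coding rate. It never increases the rate, but it can be trapped away from the optimum, and the single-letter formulas of \cite{ER} do not describe it in general. It reaches the best Markov rate from every positive start at low distortion, under the nondegeneracy conditions of Theorem 3. With a mixture initialization, it comes within any prescribed gap of that rate at every $d>D_{\min}$. We have not characterized the sources for which the unmodified algorithm is optimal at all distortion levels.

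\appendix

\section*{Appendix A - Proof of Lemma 1: The Variance Bound}

Under $\gamma_{\theta,s}$, the conditional law of $Y_{t+1}^L$ given $Y_1^t$ depends on the past only through the terms $\theta(W_{t+1}),\dots,\theta(W_{t+M})$. In particular, $\{W_t\}$ is a Markov chain, which need not be homogeneous. Changing the past multiplies each unnormalized conditional weight by a factor between $e^{-2M\|\theta\|}$ and $e^{2M\|\theta\|}$. It therefore multiplies each conditional probability by at least $\kappa=e^{-4M\|\theta\|}$.

The window $W_{t+M+1}$ is a function of $Y_{t+1}^L$. Its laws given any two values of $W_t$ are thus within total variation distance $1-\kappa$. Hence, taking a conditional expectation across $M+1$ steps multiplies the oscillation (maximum minus minimum) of a function by at most $1-\kappa$. For $u\ge t$, this gives
\[
|\operatorname{Cov}(f_t,f_u)|=\big|\E\big[f_t\,(\E[f_u|W_t]-\E f_u)\big]\big|\le2\beta\,(1-\kappa)^{\lfloor(u-t)/(M+1)\rfloor}\,\E|f_t|.
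\]
The powers of $1-\kappa$ sum over $u\ge t$ to at most $(M+1)/\kappa$. The variance is at most $2\sum_{t\le u}|\operatorname{Cov}(f_t,f_u)|$, and the lemma follows. \done

\section*{Appendix B - Proof of Theorem 1: The Type of the Matching Codeword}

\emph{The limit of $\Lambda_L$.} Cutting a word in two removes at most $M$ windows, so $L\Lambda_L+M\|\theta\|$ is subadditive. By Kingman's theorem, $\Lambda_L(\theta,s)$ converges almost surely to a constant $\Lambda(\theta,s)$.

The gradient and Hessian of $L\Lambda_L$ are the mean and covariance of $(N,-\rho_L)$ under $\gamma_{\theta,s}$. The gradients of $\Lambda_L$ are therefore uniformly bounded, so a single null set serves for all $(\theta,s)$. Fix a source sequence outside this set whose block frequencies converge to the block probabilities. By Lemma 1,
\begin{equation}\label{eq:hessian}
\nabla^2\Lambda_L\text{ is bounded, uniformly in $L$, $s$ and $\bx$, when $\theta$ lies in a bounded set.}
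\end{equation}
By the Arzel\`a--Ascoli theorem, $\Lambda$ is continuously differentiable and $\nabla\Lambda_L\to\nabla\Lambda$. Put $\delta=-\partial\Lambda/\partial s$. By (\ref{eq:hessian}) and Chebyshev's inequality, $\rho_L/L\to\delta(\theta,s)$ in $\gamma_{\theta,s}$-probability.

\smallskip\noindent\emph{The limit of $\Phi_L$.} Keeping only a word of least distortion in the sum gives $sd+\Lambda(\theta,s)\ge s(d-D_{\min})-\|\theta\|$. The convex function $s\mapsto sd+\Lambda(\theta,s)$ therefore has a largest minimizer $s_\theta$ on $[0,\infty)$. Its derivative is $d-\delta$, so
\[
\delta(\theta,s_\theta)\le d,\qquad s_\theta\,\delta(\theta,s_\theta)=s_\theta d,\qquad\delta(\theta,s)<d\quad\text{for }s>s_\theta.
\]
Now use the identity
\[
e^{L\Phi_L(\theta)}=e^{L\Lambda_L(\theta,s)}\;\E_{\gamma_{\theta,s}}\big[e^{s\rho_L}\,\one\{\rho_L\le Ld\}\big].
\]
For $s\ge0$, it gives $\Phi_L(\theta)\le sd+\Lambda_L(\theta,s)$. For $s>s_\theta$, the concentration of $\rho_L/L$ at $\delta(\theta,s)<d$ gives $\liminf_L\Phi_L(\theta)\ge s\delta(\theta,s)+\Lambda(\theta,s)$. Letting $s\downarrow s_\theta$, we obtain
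\[
\Phi_L(\theta)\to\Phi(\theta)\triangleq\min_{s\ge0}\,[sd+\Lambda(\theta,s)].
\]
By (\ref{eq:loglik}), the limit in (\ref{eq:rate}) exists and equals $-\Phi(\log Q)$.

\smallskip\noindent\emph{Differentiability.} The function $\Phi$ is convex, as a limit of convex functions, and
\begin{equation}\label{eq:touch}
\Phi(\theta+v)-\Phi(\theta)\le\Lambda(\theta+v,s_\theta)-\Lambda(\theta,s_\theta)\qquad\text{for all }v.
\end{equation}
Every subgradient of $\Phi$ at $\theta$ is thus a subgradient of the differentiable function $\Lambda(\cdot,s_\theta)$, so there is only one. A finite convex function with a unique subgradient at each point is continuously differentiable. Hence
\begin{equation}\label{eq:mu}
\nabla\Phi(\theta)=\nabla_\theta\Lambda(\theta,s_\theta)=\lim_{L\to\infty}\frac1L\,\E_{\gamma_{\theta,s_\theta}}N.
\end{equation}
This is a probability vector. Changing the letters in one window changes $\gamma_{\theta,s_\theta}(\by)$ by a factor that is bounded independently of $L$ and of the position. Every block therefore has probability bounded below in every full window, and (\ref{eq:mu}) is strictly positive.

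\smallskip\noindent\emph{Concentration.} Let $\theta=\log Q$. Let $\bY$ be the first $d$-match in a codebook drawn from a kernel $Q_{(L)}$, where $Q_{(L)}\to Q$. By (\ref{eq:loglik}),
\[
\frac1L\log\E\big[e^{\langle v,N(\bY)\rangle}\,\big|\,\bx\big]=\Phi_L(\theta+v)-\Phi_L(\theta)+o(1).
\]
Let $v$ be a coordinate vector or its negative, and let $\eta,\tau>0$. Markov's inequality gives
\[
\limsup_L\frac1L\log\PP\big(\langle v,N(\bY)/L-\mu_Q\rangle\ge\eta\,\big|\,\bx\big)\le\Phi(\theta+\tau v)-\Phi(\theta)-\tau\langle v,\mu_Q\rangle-\tau\eta.
\]
The right side is $o(\tau)-\tau\eta$, which is negative for small $\tau$. Averaging over the source by bounded convergence, we get $N(\bY)/L\to\mu_Q$ in probability.

This holds for every deterministic sequence $Q_{(L)}\to Q$. It therefore also holds for random kernels that are independent of the source word and converge to $Q$ in probability. Apply it to each of the $K$ matches in (\ref{eq:NTS}). Induction on $n$ gives $Q_{n,L,K}\to T^nQ_0$ in probability. \done

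\section*{Appendix C - Proofs of Theorems 2--4: Descent and Optimality}

\emph{Proof of Theorem 2.} Taking $Q'=TQ$ in (\ref{eq:tangent}) gives (\ref{eq:descent}). The right side of (\ref{eq:tangent}) is convex in $Q'$, and is at most $R(Q)$ at both $Q'=Q$ and $Q'=TQ$. Hence $R\le R(Q)$ on the segment between them. The rates $R(Q_n)$ are nonincreasing and nonnegative, so they converge.

If a subsequence of $\{Q_n\}$ tends to a positive $Q$, then the continuity of $R$ and $T$ gives $R(TQ)=\lim_nR(Q_n)=R(Q)$. By (\ref{eq:descent}), $TQ=Q$. The partial derivatives of $-\Phi(\log Q)$ are then $-\mu_Q(iy)/Q(y|i)=-\mu_Q(i)$. They are constant along each row, so $Q$ is a stationary point of $R$ on the set of kernels. \done

\medskip\noindent\emph{Proof of Theorem 3.} Put $\Delta=d-D_{\min}$. Let $2\alpha>0$ be the least probability of a value of $(\phi(X_1),\dots,\phi(X_{M+1}))$. Let $g>0$ be the least value of $\rho(x,y)-\rho(x,\phi(x))$ over all $x$ and $y\ne\phi(x)$. Write $\phi(\bx)$ for the letterwise image of $\bx$, and $\widehat W_t$ for its windows. Each letter lies in at most $M+1$ windows, so
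\begin{equation}\label{eq:windows}
\#\{t:W_t\ne\widehat W_t\}\le\frac{M+1}g\,\big(\rho_L(\bx,\bY)-\rho_L(\bx,\phi(\bx))\big).
\end{equation}

Assume that $\Delta\le\alpha g/(M+1)$. For a $d$-match, the right side of (\ref{eq:windows}) is at most $L(\alpha+o(1))$. By Theorem 1, all entries of $\mu_Q$ are then at least $\alpha$, for every positive $Q$. Thus $T$ maps all positive kernels into the compact set $\mathcal{C}$ of kernels with entries at least $\alpha$. Since $T$ does not increase $R$, the infimum $R^*$ is attained in $\mathcal{C}$. By Theorem 2, every positive minimizer and every limit point of $\{Q_n\}$ is a fixed point in $\mathcal{C}$. It remains to show that there is only one such fixed point when $\Delta$ is small.

Let $\theta$ and $\theta+v$ have all their coordinates in $[\log\alpha,0]$. The constants $C_1,C_2,C_3$ below depend only on $\alpha$, $M$, $\rho$ and the alphabets. Apply Lemma 1 with $f_t=v(W_t)-v(\widehat W_t)$ for $t>M$, and $f_t=0$ otherwise. Here $|f_t|\le2\|v\|\,\one\{W_t\ne\widehat W_t\}$, and $\sum_tf_t$ differs from $\langle v,N\rangle$ by a constant. By (\ref{eq:windows}), uniformly for $0\le\tau\le1$,
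\[
\frac{\partial^2}{\partial\tau^2}\Lambda_L(\theta+\tau v,s_\theta)
\le C_1\|v\|^2\Big(-\frac{\partial\Lambda_L}{\partial s}(\theta+\tau v,s_\theta)-D_{\min}+o(1)\Big)
\le C_1\|v\|^2\big(\Delta+C_2\|v\|+o(1)\big).
\]
The second inequality uses (\ref{eq:hessian}) and $\delta(\theta,s_\theta)\le d$. Integrate twice in $\tau$, let $L\to\infty$, and use (\ref{eq:touch}) and (\ref{eq:mu}). This gives
\[
\Phi(\theta+v)-\Phi(\theta)-\langle\nabla\Phi(\theta),v\rangle\le C_3\|v\|^2(\Delta+\|v\|).
\]
Adding the same inequality with the endpoints exchanged gives $\langle\nabla\Phi(\theta+v)-\nabla\Phi(\theta),v\rangle\le2C_3\|v\|^2(\Delta+\|v\|)$. Apply this to each of $m$ equal pieces of the segment, sum, multiply by $m$, and let $m\to\infty$. The result is
\begin{equation}\label{eq:flat}
\langle\nabla\Phi(\theta+v)-\nabla\Phi(\theta),v\rangle\le2C_3\Delta\|v\|^2.
\end{equation}

Now let $Q,Q'\in\mathcal{C}$ be fixed points, and take $\theta=\log Q$ and $v=\log Q'-\log Q$. Since $\mu_Q(iy)=\mu_Q(i)Q(y|i)$, and likewise for $Q'$, the left side of (\ref{eq:flat}) equals
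\[
\sum_i\mu_{Q'}(i)\,\KL\big(Q'(\cdot|i)\,\|\,Q(\cdot|i)\big)+\sum_i\mu_Q(i)\,\KL\big(Q(\cdot|i)\,\|\,Q'(\cdot|i)\big).
\]
By Pinsker's inequality, this is at least $4\alpha\|Q'-Q\|^2\ge4\alpha^3\|v\|^2$. If $\Delta<2\alpha^3/C_3$, then (\ref{eq:flat}) forces $v=0$. \done

\medskip\noindent\emph{Proof of Theorem 4.} Given the source word, a kernel $Q\in\mathcal{Q}_k$ is selected with probability proportional to $Q^L(B(\bx))=e^{-L(R(Q)+o(1))}$. Since $\mathcal{Q}_k$ is finite, $Q_0$ minimizes $R$ over $\mathcal{Q}_k$ with probability tending to one.

Let $Q$ be any positive kernel. Round each entry of $(1-|\cY|/k)Q$ up to a multiple of $1/k$. Each row then sums to at most one, and adding the deficit to one of its entries yields a kernel $Q'\in\mathcal{Q}_k$ with $Q'\ge(1-|\cY|/k)Q$. By (\ref{eq:tangent}), $R(Q')\le R(Q)+\log\frac k{k-|\cY|}$. Take the infimum over $Q$, and use $R(Q_n)\le R(Q_0)$. \done

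\end{document}
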